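# On the Universality of Multiplicative and Gapped-Threshold Relaxations of Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact model counting is intractable, so inference systems settle for weaker guarantees. Chakraborty, Meel and Vardi (2019) examined a short list of such relaxations and argued that an NP oracle simplifies only the multiplicative one. They also proposed a threshold test with a gap, called α-PMT. We ask whether some relaxation that nobody has yet proposed could offer more than these two.

We give a negative answer that covers every polynomial-time checkable relation between counts and answers. Unless the polynomial hierarchy collapses, no efficient algorithm with an oracle from the hierarchy has noticeably better odds of success than a rule that sees only multiplicative estimates. The answer also holds call for call: no efficient algorithm with $q$ NP calls noticeably beats $q$ gapped thresholds preceded by Karp–Luby sampling. The algorithms we rule out may inspect the formula in any way. The rules we compare them with use relative precision $2^{-m^\gamma}$, where $m$ is the length of the parameters and $\gamma>0$ is arbitrary. They can be implemented in time polynomial in the inverse precision.

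## 1 Introduction

A user of probabilistic inference rarely needs a probability to its last digit. It may be enough to know an interval that contains it, a list of candidate values, the outcome of a hypothesis test, or an action that is acceptable at the true probability. Inference reduces to model counting, so each of these needs defines a relaxation of counting.

Chakraborty, Meel and Vardi (2019), henceforth CMV, showed that several popular relaxations remain outside the polynomial hierarchy PH unless it collapses. These include additive approximation with tolerance about $2^{n/2}$ and comparison with a sharp threshold. In contrast, an NP oracle suffices for probabilistic multiplicative approximation (PACMC). It also suffices for their new problem α-PMT, which distinguishes counts of at least $c$ from counts of at most $\alpha c$. CMV argued that multiplicative approximation is the only kind of relaxation that provably helps.

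Their evidence is a finite list, and each new relaxation needs a new proof. This suggests the following question.

> Among all conceivable guarantees about a model count, is there one that a SAT or QBF solver can deliver but that does not already follow from PACMC or α-PMT?

We answer it with three results.

1. **Multiplicative estimates are universal for PH** (Theorem 5). Take the best rule that sees only multiplicative estimates of the numbers of models and non-models. An efficient algorithm with a PH oracle cannot raise this rule's success probability, or lower its failure probability, by a factor $1+1/\mathrm{poly}$ unless PH collapses. This holds even for exponentially small probabilities, and for guarantees about conditional probabilities.
2. **α-PMT is universal call for call** (Theorem 7). An algorithm with $q$ adaptive NP calls cannot noticeably beat the best random tree of $q$ gapped thresholds, chosen after estimating the number of non-models, unless PH collapses to its third level.
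3. **Both benchmarks are attainable** (Theorem 9), in time polynomial in the inverse precision. The second uses only $q$ calls, together with a table that does not depend on the formula.

One gap remains. The hardness results allow the benchmarks subexponential precision, while polynomial-time algorithms obtain polynomial precision. Section 5.3 closes this gap for the first result, but only under a stronger hypothesis.

Section 2 gives definitions and Section 3 discusses earlier work. Section 4 proves the hardness results. Section 5 gives the algorithms and some applications, and Section 6 concludes.

## 2 Preliminaries

Formulas are in CNF over a declared set of variables. We write $\#\varphi$ for the number of models of $\varphi$. Input formulas have $n$ variables, and $N=2^n$. NP calls return only yes or no.

### 2.1 General relaxations

**Definition 1.** Let $k$ be a constant. A *relaxation of arity $k$* is a polynomial-time predicate $R(z,s,y)$, where

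- the *parameter* $z$ encodes a number $n<|z|$ and any tolerances or thresholds;
- $s\in\{0,\dots,N\}^k$ is a vector of counts;
- $y\in\{0,1\}^{|z|}$ is an answer, called *acceptable* for $s$ if $R(z,s,y)=1$.

Longer answers are accommodated by padding $z$. Every relaxation in CMV's list has this form with $k=1$.

A *solver* $A$ is a randomized polynomial-time algorithm, possibly with an oracle, that receives $z$ and formulas $\varphi_1,\dots,\varphi_k$ on $n$ variables. Its *confidence* is
$$\mathrm{conf}_A(z)=\inf_{\varphi_1,\dots,\varphi_k}\Pr\big[A\text{'s answer is acceptable for }(\#\varphi_1,\dots,\#\varphi_k)\big].$$
In our hardness results, solvers may also receive $\mathrm{poly}(|z|)$ bits of advice depending on $z$.

### 2.2 Two benchmarks

Let $\kappa\ge2$ be an integer. A nonempty integer interval $[a,b]\subseteq[0,N]$ is

- a *coarse $\kappa$-window* if $\kappa(b-a)\le N-b$;
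- a *fine $\kappa$-window* if $\kappa(b-a)\le\min(a,\,N-b)$.

A multiplicative estimate of $N-\#\varphi$ places $\#\varphi$ in a coarse window. Since $\neg\varphi$ is a DNF, such an estimate needs no oracle. Adding a multiplicative estimate of $\#\varphi$ gives a fine window. A *$\kappa$-box* is a product of $k$ fine $\kappa$-windows.

**Definition 2.** The *estimation value* of $R$ is
$$V_\infty(z,\kappa)=\min_{\kappa\text{-boxes }B}\ \max_{\mathcal Y}\ \min_{s\in B}\ \Pr_{y\sim\mathcal Y}[R(z,s,y)=1],$$
where $\mathcal Y$ ranges over distributions on answers.

Now let $k=1$ and $\alpha=1-1/\kappa$. A *threshold tree* is a binary decision tree with integers $c\in[1,N]$ at its internal nodes and answers at its leaves. Each internal node is an α-PMT query. On count $s$, the reply must be "high" if $s\ge c$, must be "low" if $s\le\alpha c$, and is otherwise unconstrained. The tree *wins at $s$* if every permitted sequence of replies leads to an answer acceptable for $s$.

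**Definition 3.** The *$q$-threshold value* of $R$ is
$$V_q(z,\kappa)=\min_{\text{coarse }\kappa\text{-windows }W}\ \max_{\mathcal T}\ \min_{s\in W}\ \Pr_{T\sim\mathcal T}[T\text{ wins at }s],$$
where $\mathcal T$ ranges over distributions on threshold trees of depth at most $q$.

Both values are nondecreasing in $\kappa$. Neither definition mentions formulas or running time.

A *polynomial family* is a sequence of parameters $z_1,z_2,\dots$ with $|z_\ell|\le\mathrm{poly}(\ell)$. We compare a solver at $z_\ell$ with the benchmarks at $\kappa=2^\ell$. Choosing $|z_\ell|\approx\ell^{1/\gamma}$ gives the precision stated in the abstract.

### 2.3 Known results

Besides the minimax theorem and Hoeffding's inequality, we use the following.

- **Approximate counting.** For any oracle $O$, a function in $\#\mathsf P^O$ can be approximated within a factor $1+\rho$ deterministically with a $\Sigma_2^{\mathsf P,O}$ oracle (Stockmeyer 1983). With failure probability $\delta$, an NP oracle suffices for $\#\varphi$ (Jerrum, Valiant, and Vazirani 1986), and no oracle is needed for DNFs (Karp, Luby, and Madras 1989). The times are polynomial in the input length, $1/\rho$ and $\log(1/\delta)$.
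- **Isolation** (Valiant and Vazirani 1986). One can efficiently sample a system of XOR constraints on $h$ variables that, with probability $\Omega(1/h)$, retains exactly one point of any fixed nonempty subset of $\{0,1\}^h$.
- **GapP** (Fenner, Fortnow, and Kurtz 1994). The class GapP of differences of #P functions is closed under subtraction, uniform exponential-size sums and uniform polynomial-size products.
- **Karp–Lipton** (1980), relativized. If every language in $\Sigma^{\mathsf P}_{d+1}$ has polynomial-size circuits with a $\Sigma^{\mathsf P}_d$ oracle, then $\mathsf{PH}=\Sigma^{\mathsf P}_{d+2}$.
- **Sauer's lemma** (1972). If a set of $h$-bit strings omits some pattern on every set of $r$ coordinates, it has at most $\sum_{i<r}\binom hi$ members.
- **Succinct games** (Fortnow et al. 2008). Given a circuit for the 0/1 payoffs of a zero-sum game, an explicit strategy within $\rho$ of optimal can be found with an NP oracle, in expected time polynomial in the circuit size and $1/\rho$.

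### 2.4 Remark on probabilistic inference

Conditioned on evidence $\varphi$, the probability of a variable $x$ is $s_1/(s_1+s_2)$, where $s_1$ and $s_2$ count the models with $x=1$ and $x=0$. Every pair of CNFs arises in this way, from $(x\Rightarrow\varphi_1)\wedge(\neg x\Rightarrow\varphi_2)$. Guarantees about posterior probabilities are therefore relaxations of arity 2.

## 3 Related work

The closest general results are the analogues of Rice's theorem for counting. Borchert and Stephan (2000) proved that every nontrivial yes/no property of the count is UP-hard. Hemaspaandra and Rothe (2000) proved SPP-hardness when arbitrarily large members and non-members can be constructed efficiently. Their proof embeds a hard instance at two adjacent counts where the answer changes. We borrow the problem of distinguishing adjacent counts. A general relaxation, however, need not have two counts that force different answers.

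Enumerative counting is one such relaxation. Cai and Hemachandra (1991) showed that polynomially long lists of candidate counts are as hard to produce as the exact count. Amir, Beigel, and Gasarch (2003) ruled out $2^{L^\epsilon}$ candidates for formulas of length $L$ and $\epsilon<1$, unless PH collapses. Two ideas in Lemma 4 come from this literature: packing instances into the digits of a count, and obtaining small circuits from the ability to exclude one vector of answers. Bordewich et al. (2005) and CMV treat other individual relaxations.

Other classifications differ in setting. Fagin et al. (1985) studied which symmetric Boolean functions have constant-depth circuits, a black-box relative of our question. Dyer, Goldberg, and Jerrum (2010) fix the guarantee and vary the class of formulas, whereas we vary the guarantee.

Stockmeyer (1983) and Chakraborty et al. (2023) proved lower bounds on the number of oracle calls for PACMC when the formula is accessed only through the oracle. Collapses caused by saving NP calls go back to Kadin (1988), and Chang, Kadin, and Rohatgi (1995) found probability thresholds for randomized reductions between particular languages. Lemma 6 treats every relaxation of a single count at once. It uses Krentel's (1988) description of the correct oracle replies as a maximum, and nondeterministic distinguishers as in Rudich (1997). We use minimax in the manner of Drucker (2015).

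We know of no earlier result that characterizes the attainable confidence for arbitrary relaxations, with or without a bound on calls.

## 4 Hardness of General Relaxations

An *adjacent-count instance* is a pair $x=(\psi,v)$, where $\psi$ is a CNF on $t\ge1$ variables, $v$ is an integer with $0\le v<2^t$, and the *label* $e(x)=\#\psi-v$ is 0 or 1. Let $X_{t,L}$ be the set of such instances of length at most $L$. Let $U_{t,L}$ be the subset with $v=0$. We always take $L$ large enough that both labels occur in $U_{t,L}$. The number of variables can be increased by adding variables fixed by unit clauses.

We will show that a solver that beats a benchmark lets small circuits compute labels.

### 4.1 Three tools

Part (a) of the first lemma is due to Toda and Ogiwara (1992) and Tarui (1993). We include a proof of the form we need.

**Lemma 1.** *Let $K$ be a language. For each input length $m$ there are $t,L\le\mathrm{poly}(m)$ and a polynomial-size circuit as follows.*

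*(a) If $K\in\mathsf{PH}$, the circuit maps $u$ to an instance in $X_{t,L}$ with label $K(u)$.*

*(b) If $K\in\mathsf{NP}$, the circuit maps $u$ to a list of pairs $(\psi,0)$, each with $t$ variables and length at most $L$. If $u\notin K$, every $\psi$ is unsatisfiable. If $u\in K$, some $\psi$ has exactly one model.*

*Proof.* (a) We show by induction that, for every polynomial $h$, some GapP function $g$ of $u$ and random coins equals $K(u)$ except with probability $2^{-h(m)}$. This is clear for $K\in\mathsf P$, and $1-g$ handles complements.

Suppose $K(u)=\exists\omega\,K'(u,\omega)$. Choose $g'$ for $K'$ with error so small that it is correct for all $\omega$ simultaneously, except with probability $2^{-h(m)-1}$. Choose polynomially many independent isolating sets $H_j$. If a witness exists, one of them contains exactly one witness, except with probability $2^{-h(m)-1}$. Then take
$$g=1-\prod_j\Big(1-\sum_{\omega\in H_j}g'(u,\omega)\Big).$$

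With $h(m)=m+1$, some choice of coins is correct for all $u$. Fix it, and write $g(u)=\#C_1-\#C_2$ for circuits on $w$ inputs. The circuit that uses one more input to select between $C_1$ and $\neg C_2$ has $2^w+K(u)$ models. Its Tseitin encoding has the same count. Take $v=2^w$.

(b) Fix polynomially many isolating sets that work for all $u$. For each set, output the Tseitin encoding of the verifier restricted to that set. □

**Lemma 2.** *Let $\chi_1,\dots,\chi_r$ be CNFs on $t$ variables. Let $w_0,\dots,w_r$ be nonnegative integers with $w_0+2^t\sum_{i\ge1}w_i\le 2^n$. In time polynomial in $n$ and the input length, one can construct a CNF on $n$ variables with exactly $w_0+\sum_{i\ge1}w_i\,\#\chi_i$ models.*

*Proof.* Write $2^n$ as a sum of powers of two by expanding in binary $w_0$, each $2^tw_i$, and the remainder. Lay out blocks of these sizes along $0,\dots,2^n-1$ in nonincreasing order. Each block is then a subcube, defined by a conjunction $P$ that fixes a prefix of the variables.

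For a block of $w_0$, add no clause. For a block of the remainder, add the clause $\neg P$. For a block of $2^tw_i$, write $\chi_i$ on the last $t$ variables and add $\neg P\vee C$ for each of its clauses $C$. If this block has size $2^{t+j}$, it contributes $2^j\,\#\chi_i$ models. □

A *labelled pair* $(\mu_0,\mu_1)$ consists of a distribution on instances with label 0 and a distribution on instances with label 1. The *advantage* of a circuit $C$ on the pair is $\Pr_{\mu_0}[C=1]-\Pr_{\mu_1}[C=1]$. The sign matters when $C$ is nondeterministic.

**Lemma 3.** *Let $X$ be $X_{t,L}$ or $U_{t,L}$, and let $\mathcal C$ be a finite set of circuits. Suppose that on every labelled pair over $X$, some circuit in $\mathcal C$ has advantage at least $\beta>0$. Then there are $O(L/\beta^2)$ circuits from $\mathcal C$ and a number $\theta$ such that $x\in X$ has label 0 exactly when at least $\theta$ of them accept $x$.*

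*Proof.* Consider the game in which one player chooses $C$, the other chooses instances $x^0,x^1$ with labels 0 and 1, and the payoff is $C(x^0)-C(x^1)$. The payoff against a mixed strategy of the second player depends only on its two marginals, so the value is at least $\beta$.

By minimax, some distribution on $\mathcal C$ satisfies $\mathsf E\,C(x^0)\ge\mathsf E\,C(x^1)+\beta$ for all such $x^0,x^1$. By Hoeffding's inequality, some sample of $O(L/\beta^2)$ circuits approximates $\mathsf E\,C(x)$ within $\beta/3$ for every $x\in X$. □

### 4.2 Hardness of beating multiplicative estimates

**Lemma 4.** *Let $A$ be a solver with a $\Sigma_d^{\mathsf P}$ oracle, and let $0<\eta\le1$. Put $p=\mathrm{conf}_A(z)$ and $V=V_\infty(z,\kappa)$. Suppose that*
$$p>(1+\eta)V\qquad\text{or}\qquad 1-V>(1+\eta)(1-p).\tag{1}$$
*If $2^{t+1}\le\kappa$, then the labels on $X_{t,L}$ are computed by a $\Sigma^{\mathsf P}_{d+4}$-oracle circuit of size $\mathrm{poly}(|z|,L,1/\eta)$. The polynomial depends only on $A$ and $R$.*

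*Proof.* Let $B=\prod_i[a_i,b_i]$ be a box attaining $V$. Either inequality in (1) implies $p>V$. Every count is realized by some CNF, so $B$ is not a single point. Let $r_i$ be the bit length of $b_i-a_i$, with $r_i=0$ if $a_i=b_i$. Then $r=\sum_ir_i$ satisfies $1\le r\le kn$.

*Step 1: placing labels in digits.* Take a tuple $\mathbf x$ of $r$ instances $x_{ij}=(\psi_{ij},v_{ij})$, where $1\le i\le k$ and $0\le j<r_i$. We construct $\varphi_i$ with
$$\#\varphi_i=a_i+\sum_j2^je(x_{ij})=\Big(a_i-\sum_j2^jv_{ij}\Big)+\sum_j2^j\,\#\psi_{ij}.$$
We have
$$2^t\sum_j2^j\le2^{t+1}(b_i-a_i)\le\min(a_i,\,N-b_i).$$
The bound by $a_i$ makes the constant term nonnegative. The bound by $N-b_i$ gives the size condition of Lemma 2, which therefore supplies $\varphi_i$.

*Step 2: excluding one labelling.* Let $\sigma(s)$ be the probability that $A$'s answer on these formulas is acceptable for $s$. The true count vector has $\sigma\ge p$. The answers of $A$ form one of the distributions in Definition 2, so $\min_{s\in B}\sigma(s)\le V$.

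Suppose the first inequality in (1) holds. With a $\Sigma^{\mathsf P}_{d+2}$ oracle, we can deterministically estimate $\sigma(s)$ within a factor $1+\eta/3$. With a $\Sigma^{\mathsf P}_{d+3}$ oracle, we can find $s^*\in B$ with the least estimate. Then
$$\sigma(s^*)\le(1+\eta/3)^2\,V\le(1+\eta)V<p.$$
If the second inequality holds, maximize an estimate of $1-\sigma(s)$ instead. This gives $1-\sigma(s^*)\ge(1-V)/(1+\eta)>1-p$.

In both cases $s^*$ is not the true count vector. The binary digits of the numbers $s_i^*-a_i$ thus form a string $E(\mathbf x)\in\{0,1\}^r$ that differs from the true labelling of $\mathbf x$.

*Step 3: excluding half of all labellings.* Given $2r$ instances, say that $f\in\{0,1\}^{2r}$ *passes* if $f_I\ne E(\mathbf x_I)$ for every set $I$ of $r$ positions. This is a $\Pi^{\mathsf P}_{d+4}$ predicate. The true labelling always passes. By Sauer's lemma, at most $\sum_{i<r}\binom{2r}i\le2^{2r-1}$ strings pass.

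*Step 4: distinguishing labels.* Fix a labelled pair $(\mu_0,\mu_1)$. In experiment $h$, for $0\le h\le2r$, choose $f$ uniformly. Then independently draw $x_j\sim\mu_{f_j}$ for $j\le h$ and $x_j\sim\mu_1$ for $j>h$.

In experiment $2r$, the string $f$ always passes. In experiment 0 it is independent of the instances, so it passes with probability at most $1/2$. For some $h$, the probability therefore rises by at least $1/(4r)$ from experiment $h-1$ to experiment $h$.

These two experiments differ only when $f_h=0$, and then only in whether $x_h$ comes from $\mu_1$ or $\mu_0$. Fixing $f$ and the other instances suitably gives a circuit with advantage at least $1/(4r)$. Lemma 3 completes the proof. □

**Theorem 5.** *Let $R$ be any relaxation, $A$ a solver with an oracle in $\mathsf{PH}$, $(z_\ell)$ a polynomial family, and $\eta=1/\mathrm{poly}(\ell)$. Put $p=\mathrm{conf}_A(z_\ell)$ and $V=V_\infty(z_\ell,2^\ell)$. If (1) holds for all large $\ell$, then $\mathsf{PH}$ collapses.*

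*Proof.* Let the oracle lie in $\Sigma^{\mathsf P}_d$, and let $K\in\Sigma^{\mathsf P}_{d+5}$. For input length $m$, take $t$ and $L$ from Lemma 1(a), and apply Lemma 4 with $\ell=t+m$. This gives polynomial-size $\Sigma^{\mathsf P}_{d+4}$-oracle circuits for $K$. Now apply the Karp–Lipton theorem. □

For a solver that never errs, (1) just says $V<1$. Such a solver is therefore ruled out if, for all large $\ell$, some $2^\ell$-box has no answer that is acceptable throughout it.

### 4.3 Hardness of beating gapped thresholds

The preceding proof spends several levels of PH, so it cannot distinguish $q$ NP calls from $q+1$. For that purpose we raise the count one step at a time and follow the solver's sequence of oracle replies. Unless labels are easy to compute, this sequence behaves like a number that never decreases and changes only at multiplicatively large steps. A threshold tree can imitate such behaviour.

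**Lemma 6.** *Let $k=1$ and $0<\eta\le1$. Suppose a solver $A$ makes at most $q$ NP calls on parameter $z$, and $\mathrm{conf}_A(z)\ge V_q(z,\kappa)+\eta$. There is $M=\Theta(2^q|z|/\eta^2)$, independent of $\kappa$, such that whenever $M^24^t\le\kappa$, one of the following holds.*

*(i) A nondeterministic circuit of size $\mathrm{poly}(M,L)$ accepts the label-0 instances of $U_{t,L}$ and rejects its label-1 instances.*

*(ii) An NP-oracle circuit of size $\mathrm{poly}(M,L)$ computes the labels on $X_{t,L}$.*

*If $q=0$, the circuit is an ordinary circuit in both cases.*

*Proof.* Let $p=\mathrm{conf}_A(z)$ and $Q=2^q$. Let $[a,b]$ be a coarse window attaining $V_q(z,\kappa)$.

*Step 1: a hard list of counts.* By minimax, there is a distribution on $[a,b]$ under which every tree of depth at most $q$ wins with probability at most $p-\eta$. There are $2^{O(Q|z|)}$ such trees. Hoeffding's inequality therefore gives a list $s_1\le\dots\le s_M$ in $[a,b]$ such that
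$$\text{every such tree wins at no more than }(p-\eta/2)M\text{ entries.}\tag{2}$$

Put $\Delta_1=s_1$, and $\Delta_j=s_j-s_{j-1}$ for $j\ge2$. Call $j\ge2$ a *jump* if $\Delta_j>s_j/\kappa$, and a *small step* otherwise. At a jump, $s_{j-1}<\alpha s_j$.

For each small step $j$ we choose an *anchor* $\pi(j)<j$, which is either 1 or a jump, such that $\Delta_{\pi(j)}\ge s_j/M$. If $s_j=0$, take $\pi(j)=1$. Otherwise take an index $i\le j$ with $\Delta_i$ largest. Then $\Delta_i\ge s_j/M>s_i/\kappa$, so $i$ is not a small step, and in particular $i\neq j$.

A small step $j$ with anchor $i$ has $\Delta_j\le s_j/\kappa\le M\Delta_i/\kappa$. Hence
$$2^t\sum_{j:\,\pi(j)=i}\Delta_j\le\frac{2^tM^2}{\kappa}\,\Delta_i\le\Delta_i.\tag{3}$$

*Step 2: a formula whose count moves along the list.* Take an instance $x_j=(\psi_j,v_j)$, with label $e_j$, for each $j\ge2$. It comes from $U_{t,L}$ at a jump and from $X_{t,L}$ at a small step. Let $\psi_1$ be a fixed CNF on $t$ variables with one model, and let $e_1=1$. We construct $\varphi$ with
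$$\#\varphi=\Delta_1+\sum_{\text{jumps }i}\Delta_ie_i+\sum_{\text{small }j}\Delta_je_{\pi(j)}e_j.\tag{4}$$

For $i=1$ and for each jump $i$, let $w_i=\Delta_i-\sum_{j:\pi(j)=i}\Delta_jv_j$. By (3), $0\le w_i\le\Delta_i$. For these indices $e_i=\#\psi_i$, so the right side of (4) equals
$$w_1+\sum_{\text{jumps }i}w_i\,\#\psi_i+\sum_{\text{small }j}\Delta_j\,\#(\psi_{\pi(j)}\wedge\psi_j),$$
where the two parts of each conjunction use disjoint variables. Pad all these CNFs to $2t$ variables. Lemma 2 applies, because
$$w_1+4^t\sum_{j\ge2}\Delta_j\le b+\kappa(b-a)\le N.$$
If $e_j=1$ for $j\le h$ and $e_j=0$ for $j>h$, then (4) gives $\#\varphi=s_h$, since anchors precede their steps.

*Step 3: the solver's replies.* We may assume that on every sequence of replies, correct or not, $A$ obeys its time bound, makes exactly $q$ calls and outputs an answer. Read a reply sequence as a number in $\{0,\dots,Q-1\}$, with "yes" as 1 and the first reply most significant.

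Given $\varphi$ and $A$'s coins, let $Y=(y_0,\dots,y_{Q-1})$ list the outputs for all reply sequences. Computing $Y$ needs no oracle. Let $\lambda$ be the correct sequence. It is the largest sequence whose "yes" replies are all true, because any larger sequence first departs from it with a false "yes".

Consequently, if $G(Y,i)$ is efficiently computable and nondecreasing in $i$, then $G(Y,\lambda)\ge\theta$ can be verified nondeterministically. One guesses $i$, guesses witnesses for its "yes" replies, and checks that $G(Y,i)\ge\theta$.

*Step 4: a potential function.* Call a sequence $i_1\le\dots\le i_h$ in $\{0,\dots,Q-1\}$ *admissible* if $i_j=i_{j-1}$ at every small step $j\le h$. Define
$$F_h(Y,i)=\max\Big\{\sum_{j\le h}R(z,s_j,y_{i_j}) : (i_1,\dots,i_h)\text{ admissible},\ i_h=i\Big\}.$$
For $h\ge2$ we have $F_h(Y,i)=G_h(Y,i)+R(z,s_h,y_i)$, where
$$G_h(Y,i)=\begin{cases}\max_{i'\le i}F_{h-1}(Y,i')&\text{if }h\text{ is a jump},\\ F_{h-1}(Y,i)&\text{if }h\text{ is a small step}.\end{cases}$$
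These recurrences compute the functions in time $\mathrm{poly}(M)$. Always $G_h\ge F_{h-1}$, and at a jump $G_h$ is nondecreasing in $i$.

We claim that
$$F_M(Y,i)\le(p-\eta/2)M\quad\text{for all }Y\text{ and }i.\tag{5}$$
An admissible sequence of length $M$ changes value at no more than $Q-1$ positions $j$, all of them jumps. Binary search over the corresponding thresholds $c=s_j$ is a tree of depth at most $q$. On each count $s_h$ all its replies are forced, since $s_h\ge c$ for $h\ge j$ and $s_h<\alpha c$ for $h<j$. We can therefore label the leaves so that the tree outputs $y_{i_h}$ on $s_h$ for every $h$. Now (5) follows from (2).

*Step 5: distinguishing labels.* Fix a labelled pair $\mu$ over $U_{t,L}$ and a labelled pair $\nu$ over $X_{t,L}$. In experiment $h$, for $1\le h\le M$, draw $A$'s coins and the instances independently. Use $\mu$ at jumps and $\nu$ at small steps, with label 1 for $j\le h$ and label 0 for $j>h$. Write $\mathsf E_h$ for the expectation, in this experiment, of a function evaluated at $(Y,\lambda)$.

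In experiment $h$ the count is $s_h$, so $\mathsf E_h\,R(z,s_h,y_\lambda)\ge p$. Thus $\mathsf E_1F_1\ge p$. For $h\ge2$, put $\Gamma_h=\mathsf E_{h-1}G_h-\mathsf E_hG_h$. Then
$$\mathsf E_hF_h\ge p+\mathsf E_hG_h\ge p+\mathsf E_{h-1}F_{h-1}-\Gamma_h.$$
Summing gives $\mathsf E_MF_M\ge pM-\sum_h\Gamma_h$. By (5), some $\Gamma_h$ is at least $\eta/2$.

Since $G_h$ takes values in $\{0,\dots,M\}$, there is a $\theta$ for which the probability of $G_h(Y,\lambda)\ge\theta$ is at least $\eta/(2M)$ higher in experiment $h-1$ than in experiment $h$. These experiments differ only in $x_h$, whose label is 0 in the former and 1 in the latter. Fixing the coins and the other instances suitably gives a circuit of size $\mathrm{poly}(M,L)$ with advantage at least $\eta/(2M)$.

- If $h$ is a jump, the advantage is on $\mu$, and Step 3 makes the circuit nondeterministic.
- If $h$ is a small step, the advantage is on $\nu$, and the circuit uses an NP oracle.

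If every $\mu$ admits such a nondeterministic circuit, Lemma 3 gives (i), because "at least $\theta$ of these circuits accept" can be verified nondeterministically. Otherwise fix a $\mu$ that admits none. Then every $\nu$ admits an NP-oracle circuit, and Lemma 3 gives (ii). When $q=0$ we have $\lambda=0$, so neither guessing nor an oracle is needed. □

**Theorem 7.** *Let $R$ be any relaxation of arity 1 and $(z_\ell)$ a polynomial family. Suppose a solver $A$ makes at most $q=q(\ell)=O(\log\ell)$ NP calls on parameter $z_\ell$, and that for all large $\ell$,*
$$\mathrm{conf}_A(z_\ell)\ge V_q(z_\ell,2^\ell)+1/\mathrm{poly}(\ell).$$
*Then $\mathsf{PH}=\Sigma_3^{\mathsf P}$. If $q=0$, then $\mathsf{NP}\subseteq\mathsf P/\mathrm{poly}$.*

*Proof.* Let $K\in\Sigma_2^{\mathsf P}$, and write $K=\{u:\exists\omega\ (u,\omega)\notin K'\}$ with $K'\in\mathsf{NP}$. For input length $m$, choose $t,L\le\mathrm{poly}(m)$ that serve both Lemma 1(a) for $K$ and Lemma 1(b) for $K'$. Let $\ell=4t+m$. Since $M\le\mathrm{poly}(\ell)$, we have $M^24^t\le2^\ell$ for large $m$, so Lemma 6 applies.

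In case (i), a nondeterministic circuit decides $K$ at length $m$. It guesses $\omega$, forms the list from Lemma 1(b), and verifies that every entry is accepted by the circuit of Lemma 6. In case (ii), Lemma 1(a) gives an NP-oracle circuit for $K$ at length $m$.

Whichever case holds at each length, $K$ has polynomial-size NP-oracle circuits. The Karp–Lipton theorem gives $\mathsf{PH}=\Sigma_3^{\mathsf P}$. If $q=0$, then in either case Lemma 1 gives ordinary polynomial-size circuits for SAT. □

## 5 Matching Accuracy to Complexity

### 5.1 Attaining the benchmarks

CMV solve α-PMT for $\alpha<1/4$ with $O(\log(1/\delta))$ calls. The standard combination of powering and hashing (Stockmeyer 1983; Goldwasser and Sipser 1986) needs only one, larger, call.

**Lemma 8.** *For $\alpha=1-1/\kappa$ and $c\ge1$, α-PMT can be solved with error at most $\delta$ by one NP call, in time polynomial in the input length, $\kappa$ and $\log(1/\delta)$.*

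*Proof.* Conjoin $w=\lceil\kappa\ln(2/\delta^2)\rceil$ disjoint copies of the formula. The new count is at least $c^w$ in the high case, and at most $\alpha^wc^w\le\delta^2c^w/2$ in the low case. If $\delta c^w<1$, a satisfiability test separates the cases.

Otherwise add $\lfloor\log_2(\delta c^w)\rfloor$ random XOR constraints and test satisfiability. In the high case, at least $1/\delta$ models survive in expectation. By pairwise independence and Chebyshev's inequality, none survives with probability at most $\delta$. In the low case the expected number is at most $\delta$, and Markov's inequality applies. □

**Theorem 9.** *For every relaxation there are algorithms as follows, running in time polynomial in the input length and $\kappa$.*

*(a) A randomized algorithm with an NP oracle has confidence at least $V_\infty(z,\kappa)-1/\kappa$.*

*(b) A deterministic algorithm with a $\Sigma_2^{\mathsf P}$ oracle is always correct when $V_\infty(z,\kappa)=1$.*

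*(c) For $k=1$ and $q=O(\log|z|)$, a randomized algorithm with $q$ NP calls has confidence at least $V_q(z,\kappa)-1/\kappa$. It uses a table of size $\mathrm{poly}(|z|,\kappa)$ that depends only on $z$, $\kappa$ and $q$.*

*Proof.* Let $\tau=1+1/(4\kappa)$, so that $\tau^3\le1+1/\kappa$. Let $\mathcal J$ consist of $\{0\}$ and the nonempty sets of integers in $[\tau^i,\tau^{i+3}]$, for $-2\le i\le\log_\tau N$. Then $|\mathcal J|=O(\kappa n)$, and each $J\in\mathcal J$ satisfies $\kappa(\max J-\min J)\le\min J$.

An estimate within a factor $\tau$ of an integer in $[0,N]$ identifies a member of $\mathcal J$ containing that integer. An estimate of $N-\#\varphi$ therefore yields one of $O(\kappa n)$ coarse windows containing $\#\varphi$. Intersecting it with the set obtained from an estimate of $\#\varphi$ yields a fine window.

(a) Estimate these quantities for each formula, obtaining a box. Compute a strategy within $1/(3\kappa)$ of optimal for the succinct game on this box, and sample an answer from it. Allow failure probability $1/(3\kappa)$ for the estimates, and the same for truncating the game algorithm.

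(b) Find the box by deterministic approximate counting. Its game has value 1, so some answer is acceptable throughout it. Find such an answer by prefix search with the $\Sigma_2^{\mathsf P}$ oracle.

(c) For each of the coarse windows, store $O(n\kappa^2)$ trees such that, at each count in the window, at least a $V_q(z,\kappa)-1/(3\kappa)$ fraction of them win. Hoeffding's inequality shows that such a list exists. Locate the window by Karp–Luby sampling on $\neg\varphi$, with failure probability $1/(3\kappa)$. Choose a stored tree at random, and follow it using Lemma 8 with $\delta=1/(3\kappa(q+1))$. □

### 5.2 Applications

The status of a relaxation can now be read from a calculation about integers. Motivated by hypothesis testing, consider the *two-sided test* with an integer parameter $1\le c\le2^{n/2}$. It must answer 1 if $2c\le\#\varphi\le3c$, and 0 if $\#\varphi\le c$ or $\#\varphi\ge6c$.

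**Corollary 10.** *Fix $0<\gamma<1$, and suppose that $\mathsf{PH}$ does not collapse.*

*(a) No solver with a $\mathsf{PH}$ oracle outputs $\#\varphi$ with probability at least $2^{-n+n^\gamma}$ on every $\varphi$ with $n$ large.*

*(b) No deterministic solver with a $\mathsf{PH}$ oracle always names an integer in $[2^{n-1},\,2^{n-1}+2^{n-n^\gamma}]$ that differs from $\#\varphi$.*

*(c) Up to inverse-polynomial terms, the best confidences for the two-sided test with zero, one and two NP calls are $1/2$, $2/3$ and $1$.*

*Proof.* For (a) and (b), take $n=\lceil(\ell+3)^{1/\gamma}\rceil$ and $\kappa=2^\ell$. The integers in $[N/2,\,N/2+N/(4\kappa)]$ form a fine window with more than $N/(4\kappa)$ points. In (a), this gives $V_\infty<4\kappa/N\le2^{-n+n^\gamma}/2$. In (b), every permitted answer is itself a count in the window, so $V_\infty<1$. Theorem 5 applies in both cases.

For (c), take $n=2\ell+8$, so that $[0,6c]$ is a coarse $2^\ell$-window. No tree of depth zero wins at both $c$ and $2c$. No tree of depth one wins at all of $c$, $2c$ and $6c$. Hence $V_0\le1/2$ and $V_1\le2/3$, and Theorem 7 applies.

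Conversely, a coin attains $1/2$, and the two thresholds $2c$ and $6c$ attain 1. With one call, choose uniformly among "answer 0", "answer 1 iff high at $2c$", and "answer 1 iff low at $6c$". At most one of these trees loses at any count. Lemma 8 implements the queries. □

Part (a) rules out efficiently indexed lists of $2^{n-n^\gamma}$ candidates, since one could output a random entry. This bound is in the number of variables, and is formally incomparable with that of Amir, Beigel, and Gasarch. By the same guessing argument, part (a) rules out additive approximation with tolerance $2^{n-n^\gamma}$, even at confidence $2^{-n^\gamma/2}$.

### 5.3 Polynomial precision

Our argument needs subexponential precision because Lemma 1 produces instances with polynomially many variables. Lemma 4 works at every scale. Consider the following hypothesis, which is not a standard one. It says that PH oracles cannot remove the exponential cost of distinguishing adjacent counts.

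**Hypothesis H.** For all $d$ and $c$ there is $C$ such that, for all large $L$, no $\Sigma^{\mathsf P}_d$-oracle circuit of size $L^c$ computes the labels on $X_{\lceil C\log L\rceil,\,L}$.

**Corollary 11.** *Assume H. For every relaxation, every solver $A$ with a $\mathsf{PH}$ oracle, and every integer $j\ge1$, some polynomial-time solver with an NP oracle and no advice has confidence at least $\mathrm{conf}_A(z)-2|z|^{-j}$ for all long $z$.*

*Proof.* Put $L=|z|$ and $\eta=|z|^{-j}$. The circuit in Lemma 4 has size at most $L^c$, for some $c$ independent of $\kappa$. Take $C$ from H for this $c$ and the circuit's oracle level. Let $t=\lceil C\log L\rceil$ and $\kappa=\max(2^{t+1},1/\eta)$, which is polynomial in $|z|$. By H, condition (1) fails for all long $z$, so $\mathrm{conf}_A(z)\le V_\infty(z,\kappa)+\eta$. Apply Theorem 9(a). □

## 6 Concluding Remarks

The special role that CMV gave to multiplicative approximation extends beyond their list. Unless PH collapses, and up to the precision gap described above, every checkable worst-case guarantee about counts that PH can deliver follows from multiplicative estimates. Their α-PMT is also universal: for guarantees about a single count, it is the best use of each NP call.

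Two questions remain open. One is whether Hypothesis H follows from a standard assumption. The other is which queries replace single thresholds in a call-for-call theorem for several counts, and hence for posterior probabilities.

## References

Amir, A.; Beigel, R.; and Gasarch, W. 2003. Some connections between bounded query classes and non-uniform complexity. *Information and Computation* 186.

Borchert, B., and Stephan, F. 2000. Looking for an analogue of Rice's theorem in circuit complexity theory. *Mathematical Logic Quarterly* 46.

Bordewich, M.; Freedman, M.; Lovász, L.; and Welsh, D. 2005. Approximate counting and quantum computation. *Combinatorics, Probability and Computing* 14.

Chakraborty, D.; Chakraborty, S.; Kumar, G.; and Meel, K. S. 2023. Approximate model counting: Is SAT oracle more powerful than NP oracle? In *Proc. of ICALP*.

Chakraborty, S.; Meel, K. S.; and Vardi, M. Y. 2019. On the hardness of probabilistic inference relaxations. In *Proc. of AAAI*.

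Chang, R.; Kadin, J.; and Rohatgi, P. 1995. On unique satisfiability and the threshold behavior of randomized reductions. *JCSS* 50.

Cai, J., and Hemachandra, L. A. 1991. A note on enumerative counting. *Information Processing Letters* 38.

Drucker, A. 2015. New limits to classical and quantum instance compression. *SIAM Journal on Computing* 44.

Dyer, M.; Goldberg, L. A.; and Jerrum, M. 2010. An approximation trichotomy for Boolean #CSP. *JCSS* 76.

Fagin, R.; Klawe, M.; Pippenger, N.; and Stockmeyer, L. 1985. Bounded-depth, polynomial-size circuits for symmetric functions. *Theoretical Computer Science* 36.

Fenner, S.; Fortnow, L.; and Kurtz, S. 1994. Gap-definable counting classes. *JCSS* 48.

Fortnow, L.; Impagliazzo, R.; Kabanets, V.; and Umans, C. 2008. On the complexity of succinct zero-sum games. *Computational Complexity* 17.

Goldwasser, S., and Sipser, M. 1986. Private coins versus public coins in interactive proof systems. In *Proc. of STOC*.

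Hemaspaandra, L. A., and Rothe, J. 2000. A second step towards complexity-theoretic analogs of Rice's theorem. *Theoretical Computer Science* 244.

Jerrum, M.; Valiant, L.; and Vazirani, V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

Kadin, J. 1988. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing* 17.

Karp, R. M., and Lipton, R. J. 1980. Some connections between nonuniform and uniform complexity classes. In *Proc. of STOC*.

Karp, R. M.; Luby, M.; and Madras, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10.

Krentel, M. W. 1988. The complexity of optimization problems. *JCSS* 36.

Rudich, S. 1997. Super-bits, demi-bits, and NP/qpoly-natural proofs. In *Proc. of RANDOM*.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.

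Stockmeyer, L. 1983. The complexity of approximate counting. In *Proc. of STOC*.

Tarui, J. 1993. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science* 113.

Toda, S., and Ogiwara, M. 1992. Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 21.

Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
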